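# ON THE LIMITS OF SEMILOCAL ANALYSIS FOR THE GAUSS–NEWTON METHOD: A SQUARE-ROOT BARRIER TO SOLVABILITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The semilocal theorems of Häußler and of Argyros and Hilout require a first Gauss–Newton step $\beta$ of order $(1-\eta)^2$, where $\eta<1$ is the constant in Häußler's residual condition. We ask how large $\beta$ can be before a least squares solution need no longer exist. Let $\gamma$ and $\gamma_0$ be the normalized Lipschitz and center-Lipschitz constants of the Jacobian. Whenever $\beta$ exceeds an absolute multiple of
$$\frac{1-\eta}{\gamma_0}+\frac{\sqrt{1-\eta}}{\gamma},$$
we construct a problem, with sufficiently many equations, that satisfies the remaining hypotheses on the whole space and has no stationary point. This bound is optimal up to an absolute factor in rank one, and in every rank if $\gamma_0\le\gamma\sqrt{1-\eta}$. In every rank, and with no restriction on $\gamma$, a sufficiently damped Gauss–Newton method converges if $2\gamma_0\beta<(1-\eta)(1+\eta^2)$. No criterion free of $\gamma$ can go beyond $2\gamma_0\beta\le(1-\eta)(1+\eta)$.

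*Mathematics Subject Classification.* 65H10, 65K10, 49M15.

*Key words and phrases.* Gauss–Newton method, semilocal convergence, center-Lipschitz condition, Moore–Penrose pseudoinverse, solvability threshold.

## 1. INTRODUCTION

Let $\mathcal D\subseteq\mathbb R^i$ be open and convex, and let $F:\mathcal D\to\mathbb R^j$ be continuously differentiable, with Jacobian $\mathcal J$. We consider the least squares objective
$$G(x)=\tfrac12\|F(x)\|^2,\tag{1.1}$$
with Euclidean norms throughout. A point is *stationary* if $\nabla G=\mathcal J^TF$ vanishes there. Equivalently, $\mathcal J^+F$ vanishes, where $\mathcal J^+$ is the Moore–Penrose pseudoinverse. Such points are computed by the iteration
$$x_{n+1}=x_n-\tau\,\mathcal J^+(x_n)F(x_n)\qquad(n\ge0).\tag{1.2}$$
For $\tau=1$ this is the Gauss–Newton method (GNM) of Ben-Israel [3]. For $0<\tau<1$ it is the damped method (DGNM).

Put $r(x)=(I-\mathcal J(x)\mathcal J^+(x))F(x)$. Argyros and Hilout [2], following Häußler [7], assume for all $x,y\in\mathcal D$ that

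- **(H1)** $\operatorname{rank}\mathcal J(x)\le\operatorname{rank}\mathcal J(x_0)=k\ge1$, $\ \|\mathcal J^+(x_0)\|\le\beta_0$, $\ \|\mathcal J^+(x_0)F(x_0)\|\le\beta$;
- **(H2)** $\|\mathcal J^+(y)\,r(x)\|\le\eta\|x-y\|$;
- **(H3)** $\beta_0\|\mathcal J(x)-\mathcal J(x_0)\|\le\gamma_0\|x-x_0\|$;
- **(H4)** $\beta_0\|\mathcal J(x)-\mathcal J(y)\|\le\gamma\|x-y\|$.

We take $\beta>0$, $0<\eta<1$ and $0<\gamma_0\le\gamma$.

Häußler proved that (GNM) converges to a stationary point if $\mathcal D$ contains a suitable ball and
$$\gamma\beta\le\tfrac12(1-\eta)^2.\tag{1.3}$$
The work of Hu, Shen and Li [8], Li, Hu and Wang [9], and Gonçalves and Oliveira [6] led to the criterion
$$\gamma\beta\le\frac{(1-\eta)^2}{\eta^2-\eta+1+\sqrt{2\eta^2-2\eta+1}};\tag{1.4}$$
see [6, Section 3.2]. Center conditions are exploited in [2] and [1]. The criterion of [2] is again of order $(1-\eta)^2$. The contraction theorems of Deuflhard and Heindl [5] and Bock [4] have criteria of the form $\omega\beta<2(1-\eta)$. There $\omega$ is a full Lipschitz constant, measured against the pseudoinverses throughout the domain.

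Each of these theorems is in particular an existence theorem. The threshold for existence therefore limits every possible improvement, whatever the iteration or the technique of proof. We prove the following about it.

(a) In every rank, (H1)–(H4) can hold on the whole space with no stationary point once
$$\beta>6\Big(\frac{1-\eta}{\gamma_0}+\frac{\sqrt{1-\eta}}{\gamma}\Big).$$
The number of equations in these examples depends on the parameters. In particular, no condition $\gamma\beta\le c$ with an absolute constant $c>0$ guarantees a solution.

(b) The bound in (a) is optimal up to an absolute factor if $k=1$. The same holds for every $k$ if $\gamma_0\le\gamma\sqrt{1-\eta}$. In rank one, the correct exponent for existence in (1.3) is thus $1/2$.

(c) In every rank, (H1)–(H3) on a suitable ball and $\gamma_0\beta<\frac12(1-\eta)(1+\eta^2)$ imply that (DGNM) converges for small $\tau$.

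(d) Under (H1)–(H3) alone, the existence threshold for $\gamma_0\beta$ is at most $\frac12(1-\eta^2)$ in every rank. It differs from this value by $O((1-\eta)^4)$ as $\eta\to1$.

The sufficient conditions concern existence and (DGNM). We do not claim convergence of the undamped method under them. They are proved in Section 2. The examples are constructed in Section 3, and the two sides are compared in Section 4.

## 2. SEMILOCAL ANALYSIS OF (DGNM) AND OF SOLVABILITY

We write $U(x,R)$ and $\overline U(x,R)$ for the open and closed balls.

**Definition 2.1.** *The threshold $B_k(\eta,\gamma_0,\gamma)$ is the supremum of those $\beta$ for which every $F$ satisfying (H1)–(H4) on $\mathcal D=\mathbb R^i$, with rank $k$ and arbitrary $i,j$, has a stationary point. The value $\gamma=\infty$ means that (H4) is omitted.*

Taking the whole space makes upper bounds on $B_k$ as strong as possible. Our lower bounds use the hypotheses only on explicit balls.

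For a function $L$ on $[0,\infty)$ and for $\theta\in(0,1)$, put
$$\overline L(t)=\int_0^te^{s-t}L(s)\,ds,\qquad h(\theta)=\tfrac12(1-\theta)(1+\theta^2).$$
The following function takes the place of a majorizing sequence.

**Lemma 2.2.** *For each $\theta\in(0,1)$ there is an increasing function $L:[0,\infty)\to[0,1)$ with*
$$L(t)=\theta\,\overline L(t)+h(\theta)\int_0^t\frac{e^{-s}}{1-L(s)}\,ds.\tag{2.1}$$

*Proof.* Write $h=h(\theta)$, $z=1-L$ and $Z=1-\overline L$. Then (2.1) is equivalent to
$$z'=-he^{-t}/z-\theta(Z-z),\qquad Z'=z-Z,\qquad z(0)=Z(0)=1.$$
Take the maximal solution with $z>0$. Since $(Z-z)'=-(1-\theta)(Z-z)+he^{-t}/z$, we have $Z\ge z$ and $z'<0$.

Put $y=1-\theta Z/z$, so that $y\le y(0)=1-\theta$. As long as $y>0$, put $b=1-he^{-t}/(yz^2)<1$. Differentiation gives
$$\frac{z'}z=by-(1-\theta),\qquad \frac{y'}y=b(1-y)-\theta,\qquad b'=(1-b)\big(b(1+y)-(1-\theta)\big).$$

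The function $H=b(1+\theta+y)$ starts at $1-\theta^2$. Whenever $H=1-\theta^2$, we have $b>0$ and $1-\theta=b+by/(1+\theta)$. Using $1-y\ge\theta$, we get at such a time
$$\frac{H'}{by}=\theta^2+\frac{\theta y}{1+\theta}+b(1-y)-\theta\ \ge\ \frac{\theta y(1-b)}{1+\theta}>0.$$
Hence $H\ge1-\theta^2$, and so $b>0$, as long as $y>0$. It follows that $y'\ge-\theta y$, so $y$ never vanishes. It also follows that $z'\ge-(1-\theta)z$, so the solution is global. □

Replacing $F$ by $x\mapsto\beta_0\gamma_0F(x_0+x/\gamma_0)$ gives the *normalization* $x_0=0$, $\beta_0=\gamma_0=1$. It preserves $\eta$, $\gamma_0\beta$ and $\gamma\beta$, and it only rescales the iterates (1.2). We write $\mathcal J_0=\mathcal J(0)$.

**Lemma 2.3.** *Assume (H1) and (H3), normalized. If $x\in\mathcal D$ and $\|x\|<1$, then $\operatorname{rank}\mathcal J(x)=k$ and*
$$\|\mathcal J^+(x)\|\le\frac1{1-\|x\|},\qquad\|\mathcal J^+(x)\mathcal J_0\|\le\frac1{1-\|x\|}.$$

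*Proof.* The first two assertions are the standard perturbation lemma [2, Lemma 2.3]: the $k$-th singular value of $\mathcal J(x)$ is at least $1-\|x\|$. For the last one, write $\mathcal J^+(x)\mathcal J_0=\mathcal J^+(x)\mathcal J(x)+\mathcal J^+(x)(\mathcal J_0-\mathcal J(x))$. □

In [2], each step is estimated by applying (H2) to two consecutive iterates. We apply it to the whole history. Up to a decaying term and the linearization errors, the current value of $F$ is an average of the earlier residuals $r$. When $r=0$, this is the discrete form of the classical identity $F(x(t))=e^{-t}F(x_0)$ for the Newton flow (see, e.g., [10]).

**Lemma 2.4.** *Assume (H1)–(H3), normalized. Let $\eta<\theta<1$, $0<\rho<1$, $\overline U(0,\rho)\subset\mathcal D$ and $y_0\in\mathcal D$. Put $D=F(y_0)-r(0)$. Suppose that $\varphi:[0,\rho]\to[0,\infty)$ and $L:[0,\infty)\to[0,\rho]$ are nondecreasing, that $\|\mathcal J^+(x)D\|\le\varphi(\|x\|)$ on $\overline U(0,\rho)$, and that*
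$$L(t)\ge\|y_0\|+\theta\,\overline L(t)+\int_0^te^{-s}\varphi(L(s))\,ds\qquad(t\ge0).\tag{2.2}$$
*Put $V_0=\varphi(\rho)+\theta\|y_0\|$. Then, for all sufficiently small $\tau$, the (DGNM) iterates $y_n$ starting at $y_0$ stay in $\overline U(0,\rho)$ and converge to a stationary point $x^\star$, with*
$$\|y_n-x^\star\|\le\frac{V_0}{1-\theta}\big(1-\tau(1-\theta)\big)^n.\tag{2.3}$$
*Under (H4), every $\tau\in(0,1)$ with $\tau\gamma V_0\le2(\theta-\eta)(1-\rho)$ is small enough.*

*Proof.* By the uniform continuity of $\mathcal J$ on the ball, or by (H4), the choice of $\tau$ ensures that
$$\|F(y)-F(x)-\mathcal J(x)(y-x)\|\le(\theta-\eta)(1-\rho)\|y-x\|\tag{2.4}$$
whenever $x,y\in\overline U(0,\rho)$ and $\|y-x\|\le\tau V_0$.

Write $\lambda=1-\tau=e^{-\Delta}$ and $d_n=\|y_{n+1}-y_n\|$. Define
$$\ell_n=\|y_0\|+\sum_{m<n}d_m,\qquad\bar\ell_n=\sum_{m<n}\tau\lambda^{n-1-m}\ell_m,\qquad M_n=\ell_n-\bar\ell_n,$$
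and $V_n=\lambda^n\varphi(\rho)+\theta M_n$. Then $\bar\ell_{n+1}=\bar\ell_n+\tau M_n$ and $M_{n+1}=\lambda M_n+d_n$. We thus have two expressions for $M_n$:
$$M_n=\lambda^n\ell_n+\sum_{m<n}\tau\lambda^{n-1-m}(\ell_n-\ell_m)=\lambda^n\|y_0\|+\sum_{m<n}\lambda^{n-1-m}d_m.\tag{2.5}$$

We prove by induction that
$$\ell_n\le L(n\Delta),\qquad V_n\le(\lambda+\tau\theta)^nV_0,\qquad d_n\le\tau\big(\lambda^n\varphi(\ell_n)+\theta M_n\big).\tag{2.6}$$
Let $n\ge0$, and assume (2.6) for all smaller indices. Summing the third inequality gives
$$\ell_n\le\|y_0\|+\theta\bar\ell_n+\sum_{m<n}\tau\lambda^m\varphi(\ell_m).$$
The weights $\tau\lambda^{n-1-m}$ and $\tau\lambda^m$ are the integrals of $e^{s-n\Delta}$ and $e^{-s}$ over $[m\Delta,(m+1)\Delta]$. On that interval $\ell_m\le L(s)$. So (2.2) gives $\ell_n\le L(n\Delta)$, and in particular $\|y_n\|\le\rho$.

For $m<n$ we have $d_m\le\tau V_m\le\tau V_0$. Together with $V_{m+1}=\lambda V_m+\theta d_m$, this gives the second inequality.

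Next, for $m<n$,
$$F(y_{m+1})=\lambda F(y_m)+\tau r(y_m)+E_m,$$
where $\|E_m\|\le(\theta-\eta)(1-\rho)d_m$ by (2.4). Therefore
$$F(y_n)=\lambda^nD+\Big[\lambda^nr(0)+\sum_{m<n}\tau\lambda^{n-1-m}r(y_m)\Big]+\sum_{m<n}\lambda^{n-1-m}E_m.$$
Apply $\mathcal J^+(y_n)$. The first term contributes at most $\lambda^n\varphi(\ell_n)$. By (H2) and the first expression in (2.5), the bracket contributes at most $\eta M_n$. By Lemma 2.3 and the second expression, the last sum contributes at most $(\theta-\eta)M_n$. This proves (2.6).

Summing $d_n\le\tau V_n$ yields convergence and (2.3). Finally,
$$\nabla G(y_n)=\mathcal J(y_n)^T\mathcal J(y_n)(y_n-y_{n+1})/\tau\to0,$$
so the limit is stationary. □

This gives a convergence theorem whose criterion does not contain $\gamma$.

**Theorem 2.5.** *Assume (H1)–(H3) and*
$$\gamma_0\beta<h(\eta)=\tfrac12(1-\eta)(1+\eta^2).\tag{2.7}$$
*Choose $\theta\in(\eta,1)$ with $\gamma_0\beta<h(\theta)$, put $R=\beta/h(\theta)$, and suppose $\overline U(x_0,R)\subset\mathcal D$. Then, for all sufficiently small $\tau$, (DGNM) stays in $\overline U(x_0,R)$ and converges to a stationary point $x^\star$ with $\operatorname{rank}\mathcal J(x^\star)=k$. Moreover,*
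$$\|x_n-x^\star\|\le\frac{\beta\,(1-\tau(1-\theta))^n}{(1-\theta)(1-\gamma_0R)}.$$
*Under (H4), one may take any $\tau\in(0,1)$ with $\tau\gamma\beta\le2(\theta-\eta)(1-\gamma_0R)^2$.*

*Proof.* Normalize, and apply Lemma 2.4 with $y_0=0$ and $\rho=R<1$. Here $D=\mathcal J_0\mathcal J_0^+F(0)$, so Lemma 2.3 allows $\varphi(\ell)=\beta/(1-\ell)$. If $L$ solves (2.1), then $RL$ satisfies (2.2), because $Rh(\theta)=\beta$ and $RL\le L$. □

For $\eta$ near $1$, a better starting point sharpens the criterion.

**Proposition 2.6.** *Assume (H1)–(H3), $\eta>\frac12$, $U(x_0,1/\gamma_0)\subseteq\mathcal D$, and*
$$\gamma_0\beta<\frac{1-\eta^2}2-\frac{(1-\eta)^4}{\eta^4(2\eta-1)^2}.\tag{2.8}$$
*Then $U(x_0,1/\gamma_0)$ contains a stationary point.*

*Proof.* Normalize. Put $\varepsilon=1-\eta$, $P=\mathcal J_0\mathcal J_0^+$ and $E(x)=F(x)-F(0)-\mathcal J_0x$. Then $\|E(x)\|\le\|x\|^2/2$, and (2.8) gives $\beta+\varepsilon^2/2<\varepsilon$. By Brouwer's theorem, the map $x\mapsto-\mathcal J_0^+(F(0)+E(x))$ has a fixed point $y_0\in\overline U(0,\varepsilon)$. It satisfies
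$$\|y_0\|\le\beta+\|PE(y_0)\|,\qquad D=F(y_0)-r(0)=(I-P)E(y_0).$$
Since $\mathcal J_0^TD=0$ and $\mathcal J^+=\mathcal J^+(\mathcal J^+)^T\mathcal J^T$, Lemma 2.3 allows $\varphi(\ell)=\|D\|\,\ell/(1-\ell)^2$.

Take $L(t)=\rho(1-\theta e^{-(1-\theta)t})$. Direct integration gives $L-\theta\overline L=\rho(1-\theta)$ and
$$\int_0^\infty e^{-s}\varphi(L(s))\,ds\le c(\theta)\|D\|,\qquad c(\theta)=\frac{2(1-\theta)}{\theta^2(2\theta-1)}.$$
The vectors $PE(y_0)$ and $D$ are orthogonal, so by the Cauchy–Schwarz inequality
$$\|y_0\|+c(\eta)\|D\|\le\beta+\frac{\varepsilon^2}2\sqrt{1+c(\eta)^2}\le\beta+\frac{\varepsilon^2}2+\frac{\varepsilon^2c(\eta)^2}4<\varepsilon.$$
The last inequality is (2.8). Hence (2.2) holds for $\theta$ close to $\eta$ and $\rho$ close to $1$, and Lemma 2.4 applies. □

In rank one, (H2) and (H4) together keep the Jacobian from degenerating along the path of steepest descent. This can happen far outside the ball covered by Lemma 2.3.

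**Theorem 2.7.** *Assume (H1), (H2) and (H4) with $k=1$, and let*
$$\gamma\beta\le\tfrac1{12}\sqrt{1-\eta},\qquad\overline U\Big(x_0,\frac{2\beta}{1-\eta}\Big)\subset\mathcal D.\tag{2.9}$$
*Then this ball contains a stationary point $x^\star$ with $\operatorname{rank}\mathcal J(x^\star)=1$ and $\|\mathcal J^+(x^\star)\|\le2\beta_0$.*

*Proof.* Lower $\beta_0$ to $\|\mathcal J^+(x_0)\|$ and rescale, so that $\|\mathcal J(x_0)\|=\beta_0=\gamma=1$. Put $\varepsilon=1-\eta$ and $d=\sqrt\varepsilon/2<\frac12$. We may assume that $x_0$ is not stationary.

At nonstationary points, the field $\mathbf n=-\nabla G/\|\nabla G\|$ is locally Lipschitz. There we can write
$$\mathcal J=\sigma\,\mathbf u\,\mathbf n^T,\qquad\sigma=\|\mathcal J\|,\qquad\|\mathbf u\|=1,\qquad w:=-\langle\mathbf u,F\rangle>0,\qquad r=F+w\mathbf u.$$
Let $x(s)$, $0\le s<S$, be the maximal integral curve of $\mathbf n$ from $x_0$ in the open set $\{x\in\mathcal D:\nabla G\ne0,\ \sigma>\frac12\}$. Subscripts denote values along this curve. Then $dF_s/ds=\sigma_s\mathbf u_s$ and $w_0\le\beta$.

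For $s<t$, (H2) gives $\langle\mathbf u_t,r_s\rangle\ge-\eta\sigma_t(t-s)$. Substituting $r_s=F_t-\int_s^t\sigma_\xi\mathbf u_\xi\,d\xi+w_s\mathbf u_s$, we obtain
$$w_s-w_t\ge\int_s^t\sigma_\xi\langle\mathbf u_t,\mathbf u_\xi\rangle\,d\xi-\eta\sigma_t(t-s).$$

Let $\alpha$ be the angle between $\mathbf u_t$ and $\mathbf u_\xi$, where $0\le t-\xi\le d$. By (H4),
$$\sigma_\xi\sin\alpha=\|(I-\mathbf u_t\mathbf u_t^T)(\mathcal J_\xi-\mathcal J_t)\|\le t-\xi.$$
Thus $\sin\alpha<1$, and $\alpha$ is acute by continuity. Hence $\sigma_\xi\cos\alpha\ge\sigma_\xi(1-\sin^2\alpha)\ge\sigma_\xi-2(t-\xi)^2$. For $0\le t-s\le d$ it follows that
$$w_s-w_t\ \ge\ \int_s^t(\sigma_\xi-\sigma_t)\,d\xi+\frac\varepsilon2(t-s)-\frac23(t-s)^3\ \ge\ \int_s^t(\sigma_\xi-\sigma_t)\,d\xi.\tag{2.10}$$

By the first inequality, the upper right derivative of $w$ is at most $-\varepsilon/2$. So $S\le2\beta/\varepsilon$, and the curve has an endpoint $x^\star$ in the ball (2.9), with $\|\mathcal J(x^\star)\|\ge\frac12$. It remains to show that $x^\star$ is stationary.

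Suppose it is not. Then $w_S>0$, and $\sigma_S=\frac12$ by maximality. Since $\sigma_\xi\ge1-\xi$, we have $S\ge\frac12>d$. Apply (2.10) to $[s,t]=[a,a+d]\cap[0,S]$ and integrate over $a\in[-d,S]$. The result is
$$\begin{aligned}d\,(w_0-w_S)&\ge d\int_0^S\sigma_\xi\,d\xi-\int_0^S\min\{t,d\}\,\sigma_t\,dt-\frac{d^2}2\sigma_S\\&=\int_0^d(d-\xi)\sigma_\xi\,d\xi-\frac{d^2}4\ \ge\ \frac{d^2}4-\frac{d^3}6\ >\ \frac{d^2}6.\end{aligned}$$
Thus $\beta\ge w_0>\sqrt\varepsilon/12$, contrary to (2.9). □

**Remark 2.8.** The right side of (1.4) is at most $(1-\eta)/2$. The criterion of [2, Lemma 2.2] implies $\gamma_0\beta\le(1-\eta)^2/4$. So (2.7) is weaker than both, by a factor that is unbounded as $\eta\to1$.

No sharper study of the majorizing sequence of [2],
$$t_0=0,\qquad t_1=\beta,\qquad t_{n+2}-t_{n+1}=\frac{\gamma(t_{n+1}-t_n)+2\eta}{2(1-\gamma_0t_{n+1})}\,(t_{n+1}-t_n),$$
can close this gap. If the sequence increases to a finite limit $t^\star$, then $t^\star\ge\beta/(1-\eta)$ and $\eta\le1-\gamma_0t^\star$. Hence $\gamma_0\beta\le(1-\eta)^2$.

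## 3. PROBLEMS WITHOUT STATIONARY POINTS

We work in one variable, with $x_0=0$. We prescribe the Gauss–Newton step $v$ exactly and the Jacobian $(p,q)$ approximately. Derivatives of Lipschitz functions are understood almost everywhere.

A *profile* consists of bounded Lipschitz functions $p:[0,\infty)\to\mathbb R^m$ and $q,v:[0,\infty)\to(0,\infty)$ such that $\|p(0)\|=1$, $p$ has bounded support, and
$$q+(qv)'=0.\tag{3.1}$$
We extend it to $x<0$ by $p(x)=p(0)$, $q(x)=q(0)$ and $v(x)=v(0)-x$. This preserves (3.1). The function
$$a=p+(pv)'$$
is then bounded and has compact support.

**Lemma 3.1.** *Suppose that a profile satisfies, for all $y$ and almost all $x$,*
$$|\langle p(y),a(x)\rangle|\le\eta'\big(\|p(y)\|^2+q(y)^2\big).\tag{3.2}$$
*Then for every $\zeta>0$ there is a $C^1$ map $F:\mathbb R\to\mathbb R^{m+2}$ with these properties:*

(i) *$\mathcal J^+F=-v$, so that there is no stationary point;*

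(ii) *(H1) holds with $k=1$, $\beta_0=1$ and $\beta=v(0)$;*

(iii) *(H2) holds on $\mathbb R$ with constant $\eta'+\zeta$;*

(iv) *$\mathcal J-(p,0,q)$ has Lipschitz constant at most $\zeta$.*

*Proof.* Write $\mathbb R^{m+1}=\mathbb R^m\oplus\mathbb R\mathbf e$, with $\mathbf e$ the last coordinate vector. For large $M$, define
$$\varrho(x)=\Big(M^2-2\int_0^xv\langle a,p\rangle\Big)^{1/2},\qquad Q'=Q\,\frac{a\mathbf e^T-\mathbf ea^T}{\varrho},\qquad Q(0)=I.$$
The matrices $Q(x)$ are orthogonal. Set
$$F=\big(Q(\varrho\mathbf e-vp),\ -qv\big).$$
The derivative of the first block is
$$Q\Big(a+\frac{v\langle a,p\rangle}\varrho\,\mathbf e+\varrho'\mathbf e-(vp)'\Big)=Qp.$$
By (3.1), $F$ is therefore $C^1$ with $\mathcal J=(Qp,q)\ne0$. Moreover $F=(\varrho Q\mathbf e,0)-v\mathcal J$, and the first summand is orthogonal to $\mathcal J$. This proves (i) and (ii), and shows that
$$r=(\varrho Q\mathbf e,0),\qquad r'=(Q(a+\varrho'\mathbf e),0).$$

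As $M\to\infty$, we have $Q\to I$, $Q'\to0$ and $\varrho'\to0$, uniformly on $\mathbb R$. This gives (iv). The function $\|p\|/(\|p\|^2+q^2)$ is bounded, so (3.2) gives $|\mathcal J^+(y)r'(x)|\le\eta'+\zeta$ for large $M$. Integrating in $x$ and using $\mathcal J^+(y)r(y)=0$ yields (iii). □

The next lemma completes a profile that has been constructed on an interval $[0,X]$.

**Lemma 3.2.** *Let $\theta\in(0,1)$, $\chi\in(0,1]$ and $\sigma,v_*>0$. There are bounded Lipschitz functions $u\ge0$, $q>0$ and $v>0$ on $[X,\infty)$, with values $\sigma$, $\sigma\chi$ and $v_*$ at $X$, such that $u$ has bounded support, (3.1) holds, and*
$$|u+(uv)'|\le\theta\sigma,\qquad\sigma u\le u^2+q^2\le\sigma(u+\chi q).\tag{3.3}$$
*In particular $u^2+q^2\le2\sigma^2$. The Lipschitz constant of $(u,q)$ is at most $C(\theta,\chi)\,\sigma/v_*$.*

*Proof.* Scaling $(u,q)$ by $\sigma$, and $x-X$ and $v$ by $v_*$, reduces the lemma to $\sigma=v_*=1$. Let a parameter $c$ decrease from $1/\chi$ to $0$, starting at $x=X$, and set
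$$q=\frac{c+\chi}{1+c^2},\qquad u=cq,\qquad\psi=\chi\exp\Big(-\frac1\theta\int_c^{1/\chi}q\Big),\qquad v=\frac\psi q,\qquad\frac{dx}{dc}=-\frac\psi\theta.$$
The initial values are as required. With primes denoting $d/dx$,
$$(qv)'=\psi'=-q,\qquad u+(uv)'=cq+(c\psi)'=-\theta,\qquad u^2+q^2=u+\chi q.$$
The value $c=0$ is reached at a finite point $X_1$, where $u=0$ and $q=\chi$. For $x\ge X_1$, take $u=0$, $v=v(X_1)$ and $q=\chi e^{-(x-X_1)/v}$. □

Our first example needs only three equations.

**Theorem 3.3.** *If $\gamma_0\beta>\frac12(1-\eta^2)$, there is a map $F:\mathbb R\to\mathbb R^3$ that satisfies (H1)–(H3) on $\mathbb R$, satisfies (H4) for some finite $\gamma$, and has no stationary point.*

*Proof.* Choose $\theta\in(0,\eta)$ and $b$ with $\frac12(1-\theta^2)<b<\gamma_0\beta$. Take $m=1$, and define on $[0,1]$
$$p(x)=\max\{1-x,\theta\},\qquad p(x)v(x)=b-\int_0^x(p-\theta^2).$$
The integral increases to $\frac12(1-\theta^2)$ at $x=1$. Hence $v>0$, $v(0)=b$ and $a=\theta^2$.

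Let $q$ solve (3.1) with $q(1)=\theta\chi$. It is $\chi$ times a fixed positive Lipschitz function. Complete the profile by Lemma 3.2, with $X=1$, $\sigma=\theta$, $v_*=v(1)$ and $p=u$. Everywhere $|a|\le\theta^2$ and $0\le\theta p\le p^2+q^2$. So (3.2) holds with $\eta'=\theta$.

On $(-\infty,1]$, the Lipschitz constant of $(p,q)$ is $1+O(\chi)$. For $x\ge1$, (3.3) gives
$$(p-1)^2+q^2\le1-2p+\theta p+\theta\chi q\le1+2\chi.$$
Thus $\|(p,q)(x)-(p,q)(0)\|\le(1+O(\chi))|x|$ on $\mathbb R$.

For small $\chi$ and $\zeta$, Lemma 3.1 gives a map satisfying (H2), with first step $b$ and center-Lipschitz constant at most $\gamma_0\beta/b$. The map $x\mapsto(\beta/b)F(bx/\beta)$ has the required constants. □

The Lipschitz constant in this example may be very large. To control it, we switch off many coordinates of the Jacobian one after another. Removing a coordinate of relative size $\sqrt\mu$ shrinks the Jacobian by a factor of about $1-\mu/2$. These factors multiply. The cost in (3.2), however, is a single factor $1+\mu/4$, no matter how many coordinates are removed. So we can afford $\mu$ of order $1-\eta$, and this is the source of the square root.

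**Theorem 3.4.** *Let $\varepsilon=1-\eta\le\frac1{12}$, $0<\kappa\le1$, $\gamma<\infty$, and*
$$\beta>(1+\kappa)\Big(\frac\varepsilon{\gamma_0}+\frac2\gamma\sqrt{\frac\varepsilon\kappa}\Big).\tag{3.4}$$
*Then, for some finite $j$, there is a map $F:\mathbb R\to\mathbb R^j$ that satisfies (H1)–(H4) on $\mathbb R$ and has no stationary point.*

*Proof.* Put
$$\mu=4\kappa\varepsilon\le\tfrac13,\qquad\nu=(1+\kappa)\varepsilon\le\tfrac16,\qquad\theta=1-\nu,\qquad\eta'=\theta\Big(1+\frac\mu4\Big).$$
Then $\eta'=\eta-\kappa\varepsilon\nu<\eta$. Condition (3.4) reads $\beta>\nu/\gamma_0+4\nu/(\gamma\sqrt\mu)$. Hence we can choose $\xi_0>1/\gamma_0$ such that
$$v_0:=\beta-\nu\xi_0>0,\qquad\gamma':=\frac{4\nu}{\sqrt\mu\,v_0}<\gamma.$$

*Step 1: the profile.* Integers $1\le n<N$ will be chosen in Step 3. For $0\le l<N$, let
$$(\nu_l,t_l)=\begin{cases}\big(\nu,\ \mu/(4\nu)\big),&l<n,\\ \big(\tfrac12,\ \mu/(1+\mu)\big),&l\ge n,\end{cases}$$
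and define
$$\xi_{l+1}=\xi_l+t_lv_l,\qquad v_{l+1}=(1-\nu_lt_l)v_l>0,\qquad I_l=[\xi_l,\xi_{l+1}].$$
Let $v$ be piecewise affine, with $v(0)=\beta$ and $v(\xi_l)=v_l$. Its slope is $-\nu$ on $[0,\xi_n]$ and $-\frac12$ on $[\xi_n,\xi_N]$. In particular $0<1+v'\le\theta$.

Let $\phi_l$ equal $1$ to the left of $I_l$ and $0$ to its right, and interpolate linearly on $I_l$. Put $\sigma_l=(1+\mu)^{-l/2}$. On $[0,\xi_N]$, define $p=(p_0,\dots,p_N)$ by
$$p_l=\sqrt\mu\,\sigma_{l+1}\phi_l\quad(l<N),\qquad p_N=\sigma_N.$$
Since $\mu\sigma_{l+1}^2=\sigma_l^2-\sigma_{l+1}^2$, we have $\|p(\xi_l)\|=\sigma_l$ and $\|p(0)\|=1$.

Let $q$ solve (3.1) with $q(\xi_N)=\sigma_N$. Complete the profile by Lemma 3.2, with $X=\xi_N$, $\sigma=\sigma_N$, $\chi=1$, $v_*=v_N$ and $p=(0,\dots,0,u)$.

*Step 2: condition (3.2).* First let $x,y\in[0,\xi_N]$. Fix $y$ and put $K(x)=\langle p(y),p(x)\rangle/\|p(y)\|^2$. This function is positive and nonincreasing. If $y\le\xi_0$, then $K(0)=1$. If $y\in I_l$, then
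$$K(0)-1=\frac{\mu\sigma_{l+1}^2\,\phi_l(y)(1-\phi_l(y))}{\|p(y)\|^2}\le\frac\mu4.$$
Consequently
$$A:=\frac{\langle p(y),a(x)\rangle}{\|p(y)\|^2}=(1+v'(x))K(x)+v(x)K'(x)\le\eta'.$$

If $K'(x)=0$, then $A\ge0$. Otherwise $x\in I_l$ and $y<\xi_{l+1}$ for some $l$. Put $\omega=\sigma_{l+1}^2/\|p(y)\|^2\le1$. Then $K(x)\ge\omega$ and $v(x)K'(x)\ge-\omega\mu/t_l$, so
$$A\ge\omega\,(1-\nu_l-\mu/t_l).$$
For $l<n$, the last factor is $1-5\nu>0$. For $l\ge n$, it is $-\frac12-\mu\ge-\frac56\ge-\theta$. Hence $|A|\le\eta'$.

The remaining pairs are handled as follows. If $x<0$, then $a(x)=0$, and a point $y<0$ may be replaced by $0$. If $y\ge\xi_N$, we use that the last coordinate of $a$ is everywhere at most $\theta\sigma_N$ in modulus. By (3.3),
$$|\langle p(y),a(x)\rangle|\le\theta\sigma_Nu(y)\le\theta\big(u(y)^2+q(y)^2\big).$$
If $y\le\xi_N\le x$, then $|\langle p(y),a(x)\rangle|\le\theta\sigma_N^2\le\theta\|p(y)\|^2$. This proves (3.2).

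*Step 3: the Lipschitz constants.* In both ranges of $l$,
$$(1+\mu)(1-\nu_lt_l)^2>(1+\mu)(1-2\nu_lt_l)\ge1.$$
Thus $\sigma_l/v_l\le\delta^l/v_0$ for some $\delta<1$ independent of $n$ and $N$. On $I_l$,
$$\|p'\|=\frac{\sqrt\mu\,\sigma_{l+1}}{t_lv_l}\le\frac{\sqrt\mu}{t_l}\cdot\frac{\delta^l}{v_0}.$$
For $l<n$ this is at most $\gamma'$. Fix $n$ so large that it is also at most $\gamma'$ for every $l\ge n$.

Now let $N\to\infty$, so that $\sigma_N/v_N\to0$. On $[\xi_n,\xi_N]$, the solution of (3.1) is $q=(\sigma_N/v_N)\,v$. On $(-\infty,\xi_n]$, it is therefore $\sigma_N/v_N$ times a Lipschitz function independent of $N$. On $[\xi_N,\infty)$, the Lipschitz constant of $(p,q)$ is $O(\sigma_N/v_N)$ by Lemma 3.2. Hence, on $\mathbb R$, the Lipschitz constant of $q$ is $o(1)$ and that of $(p,q)$ is at most $\gamma'+o(1)$.

Finally, $p(x)=p(0)$ for $x\le\xi_0$. Everywhere $0\le p_l(x)\le2p_l(0)$, so $\|p(x)-p(0)\|\le1$. The center-Lipschitz constant of $(p,q)$ is thus at most $1/\xi_0+o(1)$.

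Since $\gamma'<\gamma$, $1/\xi_0<\gamma_0$ and $\eta'<\eta$, Lemma 3.1 with $N$ large and $\zeta$ small gives the required map. □

## 4. SPECIAL CASES AND APPLICATIONS

We now combine the two sides.

**Theorem 4.1.** *Let $0<\eta<1$ and $0<\gamma_0\le\gamma<\infty$, and put*
$$\Lambda=\frac{1-\eta}{\gamma_0}+\frac{\sqrt{1-\eta}}\gamma.$$

(a) *For every $k$, $\ B_k(\eta,\gamma_0,\gamma)\le6\Lambda$.*

(b) *If $k=1$, or if $\gamma_0\le\gamma\sqrt{1-\eta}$, then $B_k(\eta,\gamma_0,\gamma)\ge\Lambda/14$.*

(c) *If $\eta\to1$ and $\gamma\sqrt{1-\eta}/\gamma_0\to\infty$, then $B_k(\eta,\gamma_0,\gamma)\sim(1-\eta)/\gamma_0$, uniformly in $k$.*

(d) *For every $k$,*
$$\frac{(1-\eta)(1+\eta^2)}2\le\gamma_0B_k(\eta,\gamma_0,\infty)\le\frac{(1-\eta)(1+\eta)}2,$$
*and $\gamma_0B_k(\eta,\gamma_0,\infty)=\frac12(1-\eta^2)-O((1-\eta)^4)$ as $\eta\to1$.*

*Proof.* An example $F$ in one variable with $\beta_0=1$ gives the example $(x,z)\mapsto(F(x),z)$, $z\in\mathbb R^{k-1}$, of rank $k$. With starting point $0$, it has the same constants. So upper bounds need only be proved for $k=1$.

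(a) If $1-\eta\le\frac1{12}$, use Theorem 3.4 with $\kappa=1$. Otherwise $6\Lambda>1/(2\gamma_0)$. For $\beta>1/(2\gamma_0)$, choose a positive $\gamma_0$-Lipschitz function $f$ on $\mathbb R$ with $f(0)=1$ and $\int_0^\infty f<\beta$. The scalar map $F(x)=-\beta+\int_0^xf$ has $r=0$ and no stationary point.

(b) Theorem 2.5 gives $(1-\eta)/\gamma_0\le2B_k$. If $k=1$, Theorem 2.7 gives $\sqrt{1-\eta}/\gamma\le12B_1$. If $\gamma_0\le\gamma\sqrt{1-\eta}$, the second term of $\Lambda$ is at most the first.

(c) Theorem 2.5 shows that the lower limit of $\gamma_0B_k/(1-\eta)$ is at least $1$. Theorem 3.4 shows that the upper limit is at most $1+\kappa$, for every $\kappa\in(0,1]$.

(d) Combine Theorem 2.5, Proposition 2.6 and Theorem 3.3. □

**Application 4.2** *(the center condition alone).* The table compares the classical bounds on $\gamma\beta$ with the present bounds on $\gamma_0\beta\le\gamma\beta$. The last two columns enclose $\gamma_0B_k(\eta,\gamma_0,\infty)$ for every $k$.

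| $\eta$ | Criterion (1.3) | Criterion (1.4) | A solution exists below | Counterexample above |
|---|---|---|---|---|
| 0.5 | 0.125 | 0.1716 | 0.3125 | 0.375 |
| 0.9 | 0.005 | 0.00551 | 0.09476 | 0.095 |
| 0.99 | 0.00005 | 0.0000505 | 0.00994998 | 0.00995 |

**Application 4.3** *(Häußler's setting, $\gamma_0=\gamma$).* For $\eta\ge\frac{11}{12}$, Theorems 2.7 and 3.4 give
$$\tfrac1{12}\sqrt{1-\eta}\ \le\ \gamma B_1(\eta,\gamma,\gamma)\ \le\ 4\sqrt{1-\eta}+2(1-\eta).$$
The upper bound holds in every rank. For $\eta=0.99$ it equals $0.42$. Thus the Newton–Kantorovich condition $\gamma\beta\le\frac12$ does not guarantee a least squares solution, even when (H1)–(H4) hold on the whole space.

**Remark 4.4.** One range is not settled here. If $k\ge2$ and $\gamma_0$ is much larger than $\gamma\sqrt{1-\eta}$, our results only place $B_k$ between constant multiples of $(1-\eta)/\gamma_0$ and $\sqrt{1-\eta}/\gamma$. Also, $B_k$ allows any number of equations, and the threshold for a fixed $j$ may be larger.
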